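# Limits to Learning with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Limits-to-Learning Gap (LLG) of Chen, Kelly, and Malamud (2025) converts a poor out-of-sample fit into a lower bound on the population $R^2$. Its proof requires that shocks to the target never move the signals, which fails once the signals include the lagged target. We ask when the bound survives such feedback. If the data are too noisy to reveal which observations were adjacent in time, it survives arbitrary nonlinear feedback, for every well-conditioned linear estimator that ignores the order of the sample. With $d\ge3$ predictors of persistence $\phi$, the sharp threshold is $T(1-\phi^2)^{d/2}\asymp1$. Beyond it, the bound can certify predictability in an i.i.d. series. With many signals, the spurious $R^2$ can approach 100%. For ridge regression with low-dimensional feedback, we derive the best possible replacement. The LLG is an arithmetic mean over frequencies, and feedback turns it into a geometric mean.

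*Keywords:* limits to learning, predictability, weak exogeneity, ridge regression, persistent predictors, relative entropy

## 1. Introduction

A large forecasting model can fail out of sample because there is nothing to predict, or because it has spent its sample fitting noise. Chen, Kelly, and Malamud (2025, henceforth CKM) propose a way to tell these cases apart. For the process
$$y_{t+1}=f_t+\varepsilon_{t+1},$$
they compute from the signals alone a number $\widehat{\mathcal L}$, the LLG, that measures how much noise a linear estimator passes into its forecasts. They show that the population $R^2$ asymptotically satisfies
$$R_*^2\ \ge\ \underline R^2(\widehat{\mathcal L}),\qquad\text{where}\qquad \underline R^2(L)=\frac{R^2_{OOS}+L}{1+L}. \tag{1}$$
For monthly market returns, their bound is about 20%.

The proof of (1) takes the signals to be independent of all shocks, past and future. Predictive regressions rarely have this property. A return shock moves next month's dividend yield, and in CKM's own application the target is one of the variables from which the signals are built. The weights that define $\widehat{\mathcal L}$ then depend on the noise whose effect they are meant to measure. This paper asks what remains of (1).

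The answer depends on whether the signals reveal the calendar, that is, whether their values show which observations were neighbors in time. When they do not, we prove that (1) holds unchanged. The feedback may be nonlinear and may affect every feature, and the estimator may interpolate. The reason is that most estimators ignore the order of the sample, and a shuffled Markov sample is close in relative entropy to an independent one.

We then locate the point at which this protection ends. With $d\ge3$ autoregressive predictors and the lagged target, (1) is valid if $T(1-\phi^2)^{d/2}\to\infty$. If this quantity tends to zero, a random-feature regression violates it.

The violation can be large. Regress an i.i.d. series on its own lag and on $10T$ irrelevant signals with autocorrelation $0.99$, using minimum-norm least squares. The true $R^2_*$ is zero, but the right side of (1) converges to 21%.

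Finally, we repair the bound. Let $\widehat{\mathcal L}(\omega)$ be the mean squared forecast obtained by training the estimator on a sinusoid of frequency $\omega$. Its average over $\omega$ is $\widehat{\mathcal L}$. For ridge regression with low-dimensional feedback of unknown direction and strength, we show that $\widehat{\mathcal L}$ should be replaced by
$$\widehat{\mathcal L}_\infty=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\widehat{\mathcal L}(\omega)\big)\,d\omega\Big)-1. \tag{2}$$
This correction still depends only on the signals and has no tuning parameter. It cannot be improved, even for i.i.d. targets.

## 2. Literature Review

Bias from predetermined regressors is a classical subject (Nickell, 1981; Stambaugh, 1999). The closest work is Mikusheva and Sølvsten (2025). For a correctly specified regression with fewer regressors than observations, they show that linear feedback can make the OLS coefficients inconsistent and the residual variance too small, and they propose an instrumental-variable correction. We borrow their feedback model and their device of partialling out the exogenous directions. Our results concern out-of-sample error. They allow any number of signals, shrinkage, misspecification, and nonlinear feedback, and they identify the worst case exactly.

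Atanasov, Zavatone-Veth, and Pehlevan (2024) compute ridge risk for correlated Gaussian samples with noise independent of the signals. Lahiry and Tieplova (2026) derive exact ridge risk in a high-dimensional time-series model. Our lower bounds need no distributional model for the exogenous signals. Nagel (2025) observes that, with persistent predictors, similarity of signals largely means proximity in time. Our threshold shows when this matters for the LLG.

Nonparametric autoregression is known to behave like ordinary regression for local smoothers and smooth regression functions (Neumann and Kreiss, 1998; Grama and Neumann, 2006). Theorem 1 extends this principle to estimators that overfit and are inconsistent. Its proof adapts the entropy method for counting matchings and Hamiltonian cycles (Radhakrishnan, 1997; Cuckler and Kahn, 2009). The scale in Theorem 2 also appears in the recovery of geometric matchings (Kunisky and Niles-Weed, 2022). The geometric mean in (2) comes from the Szegő–Kolmogorov prediction formula.

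## 3. Limits to Learning with Feedback

### 3.1 Environment

There are $T$ training dates followed by $n=T_{OOS}$ test dates, with $n\asymp T$ and $N=T+n$. Row $t=0,\dots,N-1$ of the data holds $S_t$, $f_t$, $\varepsilon_{t+1}$, and $y_{t+1}$. Subscripts $I$ and $O$ select the training and test rows. The model may change with $T$, and limits are in probability.

**Assumption 1.** *We have $y_{t+1}=f_t+\varepsilon_{t+1}$. The shocks are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$, and finite fourth moment. Each $\varepsilon_{t+1}$ is independent of $(f_s,S_s,\varepsilon_s)_{s\le t}$.*

A linear estimator forecasts $y_O$ by $\widehat{\mathcal K}y_I$, where $\widehat{\mathcal K}\in\mathbb R^{n\times T}$ is a function of the signals and possibly of independent randomness. Ridge regression has $\widehat{\mathcal K}=S_O(zTI+S_I'S_I)^{-1}S_I'$ with a nonrandom penalty $z$. The ridgeless case $z=0$ means minimum-norm least squares. With $H=[-\widehat{\mathcal K},\,I_n]$, define
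$$MSE=\frac{\|Hy\|^2}{n},\qquad \widehat{\mathcal L}=\frac{\operatorname{tr}(\widehat{\mathcal K}'\widehat{\mathcal K})}{n},\qquad R^2_{OOS}=1-\frac{MSE}{E_{OOS}[y^2]},$$
where $E_{OOS}[y^2]=\|y_O\|^2/n$. Then
$$\underline R^2(L)=1-\frac{MSE}{(1+L)\,E_{OOS}[y^2]},\qquad R_*^2=1-\frac{\sigma^2}{E[y^2]}.$$
If $E_{OOS}[y^2]\to E[y^2]$, any inequality $MSE\ge\sigma^2(1+L)-o_p(1)$ therefore gives $R_*^2\ge\underline R^2(L)-o_p(1)$.

### 3.2 Order-Blind Estimators

Call an estimator *order-blind* if permuting the training signals permutes the columns of $\widehat{\mathcal K}$, and permuting the test signals permutes its rows. Ridge, kernel, and random-feature regressions are order-blind.

Call an estimator *regular* if $\operatorname{tr}((\widehat{\mathcal K}'\widehat{\mathcal K})^2)=O_p(T)$. This says that the term $\sigma_V^2$ in CKM's central limit theorem stays bounded. We write $I(\cdot\,;\cdot)$ for mutual information.

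**Assumption 2.** *There is a stationary Markov chain $X_t$ with invariant law $\mu$ and transition density $p$ with respect to $\mu$. Both $S_t$ and $f_t$ are functions of $X_t$, and $\varepsilon_{t+1}$ is a function of $(X_t,X_{t+1})$ that is independent of $X_t$. For some $k=k_T\ge1$,*
$$I(X_0;X_k)\to0\qquad\text{and}\qquad E\log\Big(1+\frac1T\sum_{j=1}^kp(X_0,X_j)\Big)\to0. \tag{3}$$

Roughly, $p(X_0,X_1)$ is the number of unrelated states one must inspect before finding a successor of $X_0$ as plausible as the true one. Condition (3) asks that the sample contain many such lookalikes.

Every fixed chain with $I(X_0;X_1)<\infty$ and $I(X_0;X_k)\to0$ satisfies (3). Indeed, $E\log(1+p(X_0,X_j))\le I(X_0;X_1)+\log2$ by (A.1) in the Appendix, so dominated convergence applies when $k$ grows slowly. This includes every stable Gaussian VAR(1) of fixed dimension with nonsingular innovations.

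**Theorem 1.** *Under Assumptions 1 and 2, every regular order-blind estimator satisfies*
$$MSE\ \ge\ \sigma^2(1+\widehat{\mathcal L})-o_p(1).$$

The theorem allows $y_{t+1}$ to be a coordinate of $X_{t+1}$ and $S_t$ to consist of any number of nonlinear features of $X_t$. This is the design CKM use in their empirical work.

### 3.3 A Persistence Threshold

Condition (3) fails when predictors are persistent enough, and the bound fails at the same point. Let $y_t$ be i.i.d. $\mathcal N(0,1)$, so that $R_*^2=0$. Let $U_t\in\mathbb R^d$ be independent of $y$ and have independent stationary Gaussian AR(1) coordinates, with unit variance and autocorrelation $\phi=\phi_T\in[0,1)$. The signals are functions of $X_t=(y_t,U_t)$.

**Theorem 2.** *Fix $d\ge3$.*

*(a) If $T(1-\phi^2)^{d/2}\to\infty$, then $\underline R^2(\widehat{\mathcal L})\le o_p(1)$ for every regular order-blind estimator.*

*(b) If $T(1-\phi^2)^{d/2}\to0$, there is a regular ridgeless regression on $y_t$ and $2T$ random features of $U_t$ for which*
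$$\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \operatorname{Prob}\big(\underline R^2(\widehat{\mathcal L})>\delta\big)=1.$$

Failure does not require a root within $1/T$ of unity. The critical scale is $1-\phi^2\asymp T^{-2/d}$. For $T=684$ and $d=14$, the dimensions of CKM's application, equating the two sides gives $\phi\approx0.78$. This figure ignores constants and is only a rough guide.

### 3.4 The Spectrum of the LLG

We now allow the signals to reveal the calendar and restrict the feedback instead.

**Assumption 3.** *The estimator is ridge regression with $z\ge0$, and*
$$S_t=W_t+\Gamma\varphi_t,\qquad f_t=w_t+\gamma'\varphi_t,\qquad \varphi_t=\varphi(\varepsilon_t,\dots,\varepsilon_{t-m+1})\in\mathbb R^r.$$
*Here $m$, $r$, and $\varphi$ are fixed, and $E\|\varphi_t\|^4<\infty$. The collection $(W,w,\Gamma,\gamma)$ is independent of all shocks. Let $\Pi$ project onto the orthogonal complement of the columns of $\Gamma$, and let $\mathcal K^\circ$ be the ridge weights for the signals $\Pi S_t$. In operator norm, $\|\widehat{\mathcal K}\|+\|\mathcal K^\circ\|=O_p(1)$.*

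The exogenous parts $W$ and $w$ may be nonstationary, and $f_t$ need not be linear in $S_t$. The vector $\varphi_t$ can contain lagged shocks, their squares, or their signs. The econometrician knows none of $\Gamma$, $\gamma$, and $\varphi$.

The norm condition has an observable sufficient form: $S_O'S_O\preceq O_p(1)\,(zTI+S_I'S_I)$. It suffices because a ridge coefficient $\beta$ fitted to a vector $x$, with or without $\Pi$, obeys $\|S_I\beta\|^2+zT\|\beta\|^2\le\|x\|^2$.

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)\,d\omega$ and $u_\omega=(e^{it\omega})_{t=0}^{T-1}$. Define the *LLG spectrum*
$$\widehat{\mathcal L}(\omega)=\|\widehat{\mathcal K}u_\omega\|^2/n .$$
Let $\mathcal A_m$ be the set of real filters $a(\omega)=\sum_{j=0}^ma_je^{ij\omega}$ with $a_0=1$, and set
$$1+\widehat{\mathcal L}_m=\min_{a\in\mathcal A_m}\big\langle|a|^2\,(1+\widehat{\mathcal L}(\cdot))\big\rangle. \tag{4}$$
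By Parseval's identity, $\widehat{\mathcal L}_0=\widehat{\mathcal L}$. By Szegő's theorem, $\widehat{\mathcal L}_m$ decreases in $m$ to the quantity $\widehat{\mathcal L}_\infty$ in (2).

**Theorem 3.** *Under Assumptions 1 and 3,*
$$MSE\ \ge\ \sigma^2(1+\widehat{\mathcal L}_m)-O_p(T^{-1/2})\ \ge\ \sigma^2(1+\widehat{\mathcal L}_\infty)-O_p(T^{-1/2}).$$

Feedback lets the regression subtract past shocks from the target, which moves noise away from the frequencies the estimator amplifies most. The current shock cannot be subtracted, and this is the constraint $a_0=1$. If the spectrum is flat, then $\widehat{\mathcal L}_\infty=\widehat{\mathcal L}$ and robustness costs nothing.

The geometric mean also covers linear feedback of infinite order, the kind generated by a Gaussian vector autoregression.

**Corollary 4.** *Under Assumption 1, let $S_t=W_t+\sum_{j\ge0}\Gamma_j\varepsilon_{t-j}$ and $f_t=w_t+\sum_{j\ge0}\gamma_j\varepsilon_{t-j}$, with nonrandom coefficients satisfying $\sum_j\sup_T(\|\Gamma_j\|+|\gamma_j|)<\infty$. Suppose $(W,w)$ is independent of the shocks and $\|W\|+\|w\|=O_p(\sqrt T)$. Then ridge regression with fixed $z>0$ satisfies $MSE\ge\sigma^2(1+\widehat{\mathcal L}_\infty)-o_p(1)$.*

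Some restriction like Assumption 2 or 3 is unavoidable. Take an i.i.d. standard normal target and run OLS on $n=T/2$ signals. For each coordinate vector $e_j$, use the training signals $S_{2j-2}=e_j$ and $S_{2j-1}=Te_j\mathbf 1\{|\varepsilon_{2j-1}|>\delta\}$, and one test signal $Me_j$. The spectrum converges to the constant $M^2\operatorname{Prob}(|\varepsilon|\le\delta)$, while $MSE\le1+\delta^2\widehat{\mathcal L}+o_p(1)$. For small $\delta$ and large $M$, even $\underline R^2(\widehat{\mathcal L}_\infty)$ is close to one.

### 3.5 Asymptotic Normality

Let $\Sigma_a$ be the $N\times N$ covariance matrix of a moving average with coefficients $a$ and unit innovation variance. Let $\hat a$ attain the minimum in (4), and put
$$\hat s^2=2n^{-2}\operatorname{tr}\big((H\Sigma_{\hat a}H')^2\big).$$

**Proposition 5.** *Under Assumptions 1 and 3 with Gaussian shocks, for every $q>0$,*
$$\limsup_{T\to\infty}\ \operatorname{Prob}\big(MSE<\sigma^2(1+\widehat{\mathcal L}_m-q\hat s)\big)\ \le\ \Phi(-q).$$
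*For every admissible $W$, equality holds when $\Gamma=0$ and $f_t=\sum_{j=1}^m\hat a_j\varepsilon_{t+1-j}$.*

Thus $\underline R^2(\widehat{\mathcal L}_m-1.65\,\hat s)$ is an asymptotic 95% lower confidence bound for $1-\sigma^2/E_{OOS}[y^2]$. The standard error $\hat s$ depends only on the signals.

## 4. Implications for Measured Predictability

### 4.1 Spurious Predictability

The worst case in Theorem 3 needs no adversary. Ordinary ridgeless regression attains it on pure noise.

**Theorem 6.** *Let $y_t$ be i.i.d. $\mathcal N(0,1)$. Let $W_t\in\mathbb R^P$ be independent of $y$, with independent centered stationary Gaussian coordinates whose spectral density $s$ is continuous, positive, and normalized by $\langle s\rangle=1$. Let $P/T\to c>1$ and put*
$$\ell(\omega)=\frac1{(c-1)\,s(\omega)}.$$
*Then ridgeless regression on $S_t=(y_t,\dots,y_{t-m+1},W_t)$ satisfies Assumption 3, and*
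$$\langle|\widehat{\mathcal L}(\cdot)-\ell|\rangle\to0,\qquad \underline R^2(\widehat{\mathcal L}_m)\to0,\qquad \underline R^2(\widehat{\mathcal L})\to1-\frac{\min_{a\in\mathcal A_m}\langle|a|^2(1+\ell)\rangle}{\langle1+\ell\rangle}.$$
*As $m\to\infty$, the last limit increases to $1-e^{\langle\log(1+\ell)\rangle}/\langle1+\ell\rangle$.*

Every continuous, positive, even $\ell$ occurs here: take $c=1+\langle1/\ell\rangle$. Hence any function of the limiting spectrum that exceeds (2) at such an $\ell$ certifies predictability in some i.i.d. series. If $\ell$ has a tall and narrow peak, the spurious $R^2$ from (1) is arbitrarily close to one.

For AR(1) signals, $1+\ell$ is proportional to $1-\varrho\cos\omega$, where
$$\varrho=\frac{2\phi}{1+\phi^2+(c-1)(1-\phi^2)}.$$
The spurious $R^2$ is $\varrho^2/4$ with one lag and tends to $(1-\sqrt{1-\varrho^2})/2$ with many.

**Table 1.** Limit of CKM's lower bound when the true $R_*^2$ is zero.

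| Persistence | Lags | $c=2$ | $c=10$ | $c=30$ |
|---|---|---|---|---|
| $\phi=0.90$ | one | 20% | 7% | 2% |
| $\phi=0.90$ | many | 28% | 7% | 2% |
| $\phi=0.99$ | one | 25% | 21% | 15% |
| $\phi=0.99$ | many | 43% | 30% | 18% |

Removing first-order autocorrelation is not a complete safeguard. Replacing $s(\omega)$ by $s(12\omega)$ and $m$ by $12m$ leaves the table unchanged, although the signals are then uncorrelated at lag one.

### 4.2 Hansen–Jagannathan Bounds

CKM use (1) to bound the average squared conditional volatility-to-mean ratio of the stochastic discount factor from below by $\underline R^2/(1-\underline R^2)$. Interpret $y_t$ in Theorem 6 as a monthly excess return, so that a constant discount factor prices it. With $\phi=0.99$, $c=10$, and one lag, their bound converges to $0.27$. This corresponds to an annualized Sharpe ratio of about $1.8$ in an economy with no risk premium. Under Theorem 3 or Corollary 4, substituting $\widehat{\mathcal L}_\infty$ for $\widehat{\mathcal L}$ restores their argument.

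## 5. Conclusion

The LLG tolerates feedback as long as the data conceal the order of the sample. When they reveal it and the feedback is low-dimensional, the sharp correction for ridge regression is the geometric mean (2). Reporting $\widehat{\mathcal L}(\omega)$ alongside $\widehat{\mathcal L}$ shows how much of a bound is exposed to such feedback.

We have not re-estimated CKM's results, and our theorems neither confirm nor refute their 20% figure. Theorem 1 supports their removal of persistence from the predictors, but it is a first-order result and does not justify their confidence band. Conditional heteroskedasticity and the critical window of Theorem 2 are not treated here.

## Appendix A. Preliminaries

**Relative entropy.** For probability laws $Q,Q_0$ and a positive function $g$, the Donsker–Varadhan inequality states that
$$E_Q\log g\le D(Q\|Q_0)+\log E_{Q_0}g. \tag{A.1}$$
Taking $g=1+\mathbf 1_B/Q_0(B)$ gives
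$$Q(B)\log\frac1{Q_0(B)}\le D(Q\|Q_0)+\log2. \tag{A.2}$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\eta$ has independent centered coordinates bounded by $K$, then for some $c_K>0$,
$$\operatorname{Prob}\big(|\eta'A\eta-E\eta'A\eta|>x\big)\le2\exp\big(-c_K\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

**Gaussian matrices.** The singular values of a standard Gaussian $T\times P$ matrix lie within $\sqrt T+x$ of $\sqrt P$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). If $W\in\mathbb R^{T\times P}$ has i.i.d. $\mathcal N(0,C)$ columns, with $P\ge T$ and $C\succ0$, then for fixed $x\ne0$ (Muirhead, 1982, Theorem 3.2.12),
$$\frac{x'C^{-1}x}{x'(WW')^{-1}x}\sim\chi^2_{P-T+1}. \tag{A.3}$$

**Szegő's theorem** (Grenander and Szegő, 1958). For continuous, positive, even $g$, the value $\min_{\mathcal A_m}\langle|a|^2g\rangle$ decreases to $e^{\langle\log g\rangle}$ as $m\to\infty$.

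**Perturbation of spectra.** If weights $\mathcal K_1,\mathcal K_2$ have spectra $L_1,L_2$, Parseval's identity gives
$$\big\langle(\sqrt{L_1}-\sqrt{L_2})^2\big\rangle\le\frac{\|\mathcal K_1-\mathcal K_2\|_F^2}{n},\qquad \langle|L_1-L_2|\rangle\le\frac{\|\mathcal K_1'\mathcal K_1-\mathcal K_2'\mathcal K_2\|_*}{n}, \tag{A.4}$$
where $\|\cdot\|_*$ is the nuclear norm.

## Appendix B. Proof of Theorem 1

**Lemma B.1.** *Let $\xi_t$ be a stationary Markov chain with invariant law $\nu$ and transition density $\tilde p$ with respect to $\nu$. Shuffle its first $T$ states and its next $n$ states, uniformly and independently, and let $Q$ be the resulting law. For all $k\ge1$ and $\vartheta>0$,*
$$\frac{D(Q\|\nu^N)}N\le I(\xi_0;\xi_{k+1})+E\log\Big(1+\frac1{\vartheta N}\sum_{j=1}^k\tilde p(\xi_0,\xi_j)\Big)+2\int_0^1\log\Big(1+\frac\vartheta u\Big)du.$$

**Proof.** Let $\mathfrak S$ be the group of the $T!\,n!$ permutations that preserve the two blocks. The chain has density $\Lambda(x)=\prod_{t=0}^{N-2}\tilde p(x_t,x_{t+1})$ with respect to $\nu^N$. The law $Q$ has the invariant density $\bar\Lambda(x)=|\mathfrak S|^{-1}\sum_{\tau\in\mathfrak S}\Lambda(\tau x)$. Hence $D(Q\|\nu^N)=E\log\bar\Lambda(\xi)$.

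Let $i_t$ count the dates from $t+1$ to the end of the block containing $t+1$. Then $\prod_ti_t=(T-1)!\,n!$. With the convention $0/0=0$, put
$$Z_t(x)=\sum_{j=1}^{i_t}\tilde p(x_t,x_{t+j}),\qquad g(x)=\frac1T\prod_{t=0}^{N-2}\frac{\tilde p(x_t,x_{t+1})}{Z_t(x)}.$$

Consider the following random ordering of the points of $x$. Start at a uniformly chosen training point. Choose each next point, with probability proportional to $\tilde p(\text{current point},\cdot)$, among the unused training points, or among the unused test points once none remain. The ordering $\tau$ has probability $g(\tau x)$, so $\sum_\tau g(\tau x)\le1$.

By invariance of $\bar\Lambda\,\nu^N$, it follows that $|\mathfrak S|\int\bar\Lambda g\,d\nu^N\le1$. Thus $V=|\mathfrak S|\,\bar\Lambda(\xi)g(\xi)/\Lambda(\xi)$ has mean at most one. Since $\bar\Lambda(\xi)=V\prod_t(Z_t/i_t)$, Jensen's inequality yields
$$D(Q\|\nu^N)\le\sum_tE\log(Z_t/i_t).$$

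Split $Z_t$ into the terms with $j\le k$ and those with $j>k$, denoted $Z_t^{\rm near}$ and $Z_t^{\rm far}$. With $M=\vartheta N$,
$$Z_t\le(M+Z_t^{\rm far})(1+Z_t^{\rm near}/M).$$
If $\xi_t$ were independent of $(\xi_{t+j})_{j>k}$, each term of $Z_t^{\rm far}$ would have mean one. So (A.1) and the Markov property give
$$E\log(M+Z_t^{\rm far})\le I(\xi_0;\xi_{k+1})+\log(M+i_t).$$
Sum over $t$ and use $\sum_t\log(1+M/i_t)\le2\sum_{i=1}^N\log(1+M/i)\le2N\int_0^1\log(1+\vartheta/u)\,du$. $\square$

**Proof of Theorem 1.** Condition on the estimator's own randomness. The estimates below are uniform in it.

*Step 1: discretize the shocks.* Fix $\delta>0$. Conditioning on a fine finite partition of the line gives a finitely valued function $\rho$ such that $\eta_t=\rho(\varepsilon_t)$ is centered, $E(\varepsilon_t-\eta_t)^2\le\delta^2$, and $\sigma_\delta^2:=E\eta_t^2\ge\sigma^2-\delta^2$. Let $\pi$ be the law of $\eta_t$ and $\pi_*>0$ its smallest atom.

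The process $\xi_t=(X_t,\eta_{t+1})$ is a stationary Markov chain with invariant law $\nu=\mu\otimes\pi$. Its transition density is
$$\tilde p\big((x,e),(\tilde x,\tilde e)\big)=p(x,\tilde x)\,\frac{\mathbf 1\{\rho(\varepsilon(x,\tilde x))=e\}}{\pi(e)}\le\frac{p(x,\tilde x)}{\pi_*}.$$
Data processing gives $I(\xi_0;\xi_{k+1})\le I(X_0;X_k)$. Apply Lemma B.1 with (3) and the inequality $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. Letting $T\to\infty$ and then $\vartheta\to0$, we obtain $D(Q\|\nu^N)=o(T)$.

*Step 2: transfer a large-deviation bound.* Let $A=H'H$, so that $\operatorname{tr}A=n(1+\widehat{\mathcal L})$. Fix $b\ge1$, and let $A_b$ be $A$ with its eigenvalues capped at $b$. Consider the event
$$B=\big\{(f+\eta)'A_b(f+\eta)<\sigma_\delta^2\operatorname{tr}A_b-\delta n\big\}.$$
Because the estimator is order-blind, $B$ is invariant under $\mathfrak S$. Its true probability is therefore $Q(B)$.

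Under $\nu^N$, the vector $\eta$ is i.i.d. and independent of $(f,A_b)$. Put $v=A_bf/(f'A_bf)^{1/2}$, or $v=0$ if the denominator vanishes. Completing the square gives
$$(f+\eta)'A_b(f+\eta)\ge\eta'(A_b-vv')\eta,\qquad 0\preceq A_b-vv'\preceq bI,\qquad\|v\|^2\le b.$$
The Hanson–Wright inequality now gives $\nu^N(B)\le2e^{-c_0T}$ for large $T$, with $c_0>0$. By (A.2) and Step 1, $Q(B)\to0$.

*Step 3: remove the approximations.* We have
$$\sqrt{n\,MSE}\ge\|A_b^{1/2}y\|\ge\|A_b^{1/2}(f+\eta)\|-\sqrt b\,\|\varepsilon-\eta\|.$$
With probability tending to one, $\|\varepsilon-\eta\|^2\le2\delta^2N$. Since $\operatorname{tr}A_b\le bn$ and $\delta$ is arbitrary, $MSE\ge\sigma^2\operatorname{tr}A_b/n-o_p(1)$.

Finally, $\operatorname{tr}A-\operatorname{tr}A_b\le\operatorname{tr}(A^2)/b$, and regularity gives $\operatorname{tr}(A^2)\le2n+2\operatorname{tr}((\widehat{\mathcal K}'\widehat{\mathcal K})^2)=O_p(n)$. Let $b\to\infty$. $\square$

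## Appendix C. Proofs of Theorem 3, Corollary 4, and Proposition 5

Normalize $\sigma=1$ and write $H^\circ=[-\mathcal K^\circ,I_n]$. Let $\mathcal L^\circ(\cdot)$ be the spectrum of $\mathcal K^\circ$, and let $\mathcal L_m^\circ$ and $a^\circ$ be the corresponding value and minimizer in (4). These objects are independent of the shocks, since $\Pi S_t=\Pi W_t$.

**Proof of Theorem 3.** *Step 1: partial out.* Let $\hat\beta$ be the ridge coefficient and put $\hat\theta=(I-\Pi)\hat\beta$. The squared norm is additive over orthogonal components. Hence $\Pi\hat\beta$ is the ridge coefficient of $y_I-S_I\hat\theta$ on $S_I\Pi$, also when $z=0$. It follows that
$$Hy=H^\circ(y-S\hat\theta). \tag{C.1}$$

This identity holds for every vector $y$, and $y_I\mapsto\hat\theta$ is linear with rank at most $r$. So $\widehat{\mathcal K}-\mathcal K^\circ$ has rank at most $r$, and (A.4) gives $\langle|\widehat{\mathcal L}(\cdot)-\mathcal L^\circ(\cdot)|\rangle=O_p(1/n)$. The two quadratic forms in (4) have fixed dimension, have $O_p(1)$ coefficients, and dominate $\sum_ja_j^2$. Therefore
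$$\widehat{\mathcal L}_m-\mathcal L_m^\circ=O_p(1/n),\qquad\hat a-a^\circ=O_p(1/n). \tag{C.2}$$

*Step 2: moment estimates.* Condition on $(W,w,\Gamma,\gamma)$. By tightness we may assume that $\|\mathcal K^\circ\|$, and hence $a^\circ$, is bounded. Let $\xi_t$ and $\zeta_t$ be centered, time-invariant functions of $(\varepsilon_{t+1},\dots,\varepsilon_{t-m+1})$, with bounded fourth moments and cross-spectral density $s_{\xi\zeta}$. For any nonrandom unit vector $e$,
$$E\big[(H^\circ\xi)'H^\circ\zeta\big]=n\big\langle(1+\mathcal L^\circ)s_{\xi\zeta}\big\rangle+O(1),\qquad\operatorname{Var}\big[(H^\circ\xi)'H^\circ\zeta\big]=O(n),\qquad E(e'H^\circ\xi)^2=O(1). \tag{C.3}$$

In the first formula, the within-block terms give the spectral expression exactly, and only $O(1)$ pairs of a training and a test date are correlated.

For the second, $\operatorname{Cov}(\xi_s\zeta_t,\xi_u\zeta_v)$ vanishes unless $(u,v)$ is within $3m$ of $(s,t)$ or of $(t,s)$ in both coordinates. Each pair thus has $O(1)$ partners, and the variance is $O(\|H^{\circ\prime}H^\circ\|_F^2)=O(n)$.

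The third holds because $\xi$ has a bounded spectral density.

*Step 3: reduce to one filtered series.* Put $x_t=\sum_{j=0}^ma_j^\circ\varepsilon_{t+1-j}$ and $v=H^\circ x$. Let $\psi_{1,t},\psi_{2,t},\dots$ be an $L^2$-orthonormal basis of the span of $\varepsilon_t,\dots,\varepsilon_{t-m+1}$ and the centered coordinates of $\varphi_t$. Let $\mathcal V_0$ be the image under $H^\circ$ of the span of $w$, the constant vector, and the columns of $W\Gamma$. This space is nonrandom and has dimension at most $r+2$.

By (C.1), $Hy-v$ belongs to $\mathcal V=\mathcal V_0+\operatorname{span}\{H^\circ\psi_i\}$. Consequently,
$$n\,MSE\ge\|v\|^2-\|\operatorname{proj}_{\mathcal V}v\|^2.$$

Span $\mathcal V$ by an orthonormal basis of $\mathcal V_0$ together with the vectors $H^\circ\psi_i/\sqrt n$. By (C.3), their Gram matrix differs by $o_p(1)$ from a block-diagonal matrix with blocks $I$ and $\langle(1+\mathcal L^\circ)s_{\psi\psi}\rangle\succeq\langle s_{\psi\psi}\rangle=I$.

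Each of these vectors has inner product $O_p(1)$ with $v$. For the basis of $\mathcal V_0$, this is the third estimate in (C.3). For the others, it suffices to show that $\langle(1+\mathcal L^\circ)s_{\psi_ix}\rangle=0$. Because $x$ is linear in the shocks, $s_{\psi_ix}$ is unchanged when $\psi_{i,t}$ is replaced by its linear projection on $\varepsilon_t,\dots,\varepsilon_{t-m+1}$. The required identity is then the first-order condition for $a^\circ$.

The projection therefore has squared norm $O_p(1)$, and
$$MSE\ge\|v\|^2/n-O_p(1/n). \tag{C.4}$$
By (C.3), $\|v\|^2/n=1+\mathcal L_m^\circ+O_p(n^{-1/2})$. Now apply (C.2). $\square$

**Proof of Corollary 4.** Truncate both sums at $j<m$, and let $\delta_m=\sum_{j\ge m}\sup_T(\|\Gamma_j\|+|\gamma_j|)$. The truncated model satisfies Assumption 3, because $z>0$ and its signal matrix has norm $O_p(\sqrt T)$.

Truncation changes $S$ and $y$ by $O_p(\delta_m\sqrt T)$ in norm, uniformly in $m$. For fixed $z>0$, the ridge weights are Lipschitz in $S/\sqrt T$ on bounded sets. So $\widehat{\mathcal K}$ and $\sqrt{MSE}$ change by $O_p(\delta_m)$. The same holds for $\log(1+\widehat{\mathcal L}_\infty)$, by (A.4) and because $\log(1+x^2)$ is 1-Lipschitz. Apply Theorem 3 and let $m\to\infty$. $\square$

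**Proof of Proposition 5.** Conditionally, $v\sim\mathcal N(0,\Omega)$ with $\Omega=H^\circ\Sigma_{a^\circ}H^{\circ\prime}$. Here $\|\Omega\|=O(1)$ and $\operatorname{tr}\Omega=n(1+\mathcal L_m^\circ)+O(1)$, so $\operatorname{tr}(\Omega^2)\asymp n$. By Lyapunov's theorem, $(\|v\|^2-\operatorname{tr}\Omega)/\sqrt{2\operatorname{tr}(\Omega^2)}$ is asymptotically standard normal.

The rank bound in Step 1 and (C.2) give $n^2\hat s^2=2\operatorname{tr}(\Omega^2)+O_p(1)$. The inequality follows from (C.2) and (C.4). In the stated special case $Hy=v$, which gives equality. $\square$

## Appendix D. Proofs of Theorems 6 and 2

**Lemma D.1.** *Let $y_t$ be i.i.d. $\mathcal N(0,1)$ and independent of $(C,W)$. Given $C$, let $W\in\mathbb R^{N\times P}$ have i.i.d. $\mathcal N(0,C)$ columns, with $P/T\to c>1$. Suppose that $C$ has unit diagonal, that $C\succeq\lambda I$ with probability tending to one for a fixed $\lambda>0$, and that*
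$$\operatorname{tr}(C^2)=O_p(T),\qquad\|C_{OI}\|_F^2=o_p(T).$$
*Put $\ell_T(\omega)=u_\omega^*C_{II}^{-1}u_\omega/(P-T)$. Then ridgeless regression on $(y_t,\dots,y_{t-m+1},W_t)$ is regular, and*
$$\langle|\widehat{\mathcal L}(\cdot)-\ell_T|\rangle\to0,\qquad MSE=\min_{a\in\mathcal A_m}\langle|a|^2(1+\ell_T)\rangle+o_p(1).$$
*If $\|C\|$ is bounded, Assumption 3 also holds.*

**Proof.** Work on the event $C\succeq\lambda I$, where $\ell_T$ is uniformly bounded. Let $G=(W_IW_I')^{-1}$, so that $\|G\|=O_p(1/T)$.

*The exogenous weights.* Put $F=C_{OI}C_{II}^{-1}$ and $\Delta=C_{OO}-FC_{IO}$. Gaussian conditioning gives $W_O=FW_I+\Delta^{1/2}\Xi$, with $\Xi$ an independent standard Gaussian matrix. Thus
$$\mathcal K^\circ=W_OW_I'G=F+\widetilde{\mathcal K},\qquad\widetilde{\mathcal K}=\Delta^{1/2}\,\Xi\,W_I'G.$$
The hypotheses give $\|F\|_F^2=o_p(T)$, $\operatorname{tr}\Delta=n-o_p(T)$, and $\operatorname{tr}(\Delta^2)=O_p(T)$.

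For fixed $x$, conditionally on $(C,W_I)$, we have $\widetilde{\mathcal K}x\sim\mathcal N(0,(x'Gx)\Delta)$. Together with (A.3), this gives
$$x'Gx=\frac{x'C_{II}^{-1}x}{P-T}\,\Theta_1,\qquad\frac{\|\widetilde{\mathcal K}x\|^2}n=\frac{x'C_{II}^{-1}x}{P-T}\,\Theta_2. \tag{D.1}$$
The laws of $\Theta_1$ and $\Theta_2$ given $C$ do not depend on $x$, and $E[\,|\Theta_i-1|\mid C]\to0$.

*The error.* For $a\in\mathbb R^{m+1}$, let $x^a_t=\sum_ja_jy_{t+1-j}$. Given $C$, the form $x_I^{a\prime}C_{II}^{-1}x_I^a/(P-T)$ has mean $\langle|a|^2\ell_T\rangle$ and variance $O(1/T)$. Also $\|x_O^a\|^2/n\to\sum_ja_j^2$ and $\|Fx_I^a\|^2=o_p(T)$. The cross term $x_O^{a\prime}\widetilde{\mathcal K}x_I^a/n$ is centered given $(y,C,W_I)$, with variance $O_p(\|\Delta\|/n)=o_p(1)$.

By (D.1), both
$$\sum_ja_j^2+x_I^{a\prime}Gx_I^a\qquad\text{and}\qquad\frac{\|H^\circ x^a\|^2}n \tag{D.2}$$
equal $\langle|a|^2(1+\ell_T)\rangle+o_p(1)$. They are quadratic forms in $m+1$ variables, so the approximation is uniform on bounded sets.

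If the lag coefficients are $-a_1,\dots,-a_m$ and $a_0=1$, the smallest coefficient vector on $W$ that completes the interpolation has squared norm $x_I^{a\prime}Gx_I^a$. Ridgeless regression therefore chooses the $a\in\mathcal A_m$ that minimizes the first form in (D.2). This minimizer is $O_p(1)$, and $MSE$ is the second form evaluated at it. This proves the formula for $MSE$.

*The spectrum and regularity.* Let $Z$ be the $N\times m$ matrix of lags, and let $J$ consist of the first $m$ rows of the pseudoinverse of $S_I$. By (C.1), $\widehat{\mathcal K}-\mathcal K^\circ=H^\circ ZJ$. We have $\|J\|^2\le\|G\|$, and (D.2) gives $\|H^\circ Z\|_F^2=O_p(T)$. Hence $\|\widehat{\mathcal K}-\mathcal K^\circ\|_F=O_p(1)$.

Apply (D.1) to the real and imaginary parts of $u_\omega$ and integrate over $\omega$. The spectrum of $\widetilde{\mathcal K}$ is then within $o_p(1)$ of $\ell_T$ in $L^1$. By (A.4), so is that of $\widehat{\mathcal K}$.

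Finally, $W_O$ is $C_{OO}^{1/2}$ times a standard Gaussian matrix. So $\mathcal K^\circ$ is $C_{OO}^{1/2}$ times a matrix of norm $O_p(1)$. This gives regularity, and it gives bounded weights when $\|C\|$ is bounded. $\square$

**Proof of Theorem 6.** The matrix $C$ is Toeplitz, with eigenvalues between $\min s$ and $\max s$. Its autocorrelations $c_j$ are square summable, so $\|C_{OI}\|_F^2\le\sum_{j<N}jc_j^2=o(T)$. Thus Lemma D.1 applies.

Parseval's identity gives $\langle\|C_{II}u_\omega-s(\omega)u_\omega\|^2\rangle=2\sum_{t<T}\sum_{j>t}c_j^2=o(T)$. Since
$$u_\omega^*C_{II}^{-1}u_\omega=\frac{T+u_\omega^*C_{II}^{-1}\big(s(\omega)u_\omega-C_{II}u_\omega\big)}{s(\omega)},$$
we obtain $\langle|\ell_T-\ell|\rangle\to0$. The stated limits follow from Lemma D.1, the convergence $E_{OOS}[y^2]\to1$, and Szegő's theorem. $\square$

**Proof of Theorem 2.** Put $h=(1-\phi^2)^{1/2}$. From $1-\phi^{2j}\ge1-e^{-jh^2}\ge jh^2/(1+jh^2)$, we get
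$$(1-\phi^{2j})^{-d/2}\le2^{d/2}\big(1+h^{-d}j^{-d/2}\big). \tag{D.3}$$

*(a)* The chain $X_t$ has the same transition density as $U_t$. The $j$-step density $p_j$ is symmetric and satisfies $p_j(u,u)\le(1-\phi^{2j})^{-d/2}e^{\|u\|^2/2}$. By symmetry, $E[p(X_0,X_j)\mid X_0]=p_{j+1}(U_0,U_0)$.

Take $k=\lceil\sqrt T/h\rceil$. Since $Th^2\ge Th^d\to\infty$, we have $k=o(T)$ and $kh^2\to\infty$. Hence $I(X_0;X_k)=-\frac d2\log(1-\phi^{2k})\to0$. By (D.3) and $d\ge3$,
$$\frac1T\sum_{j=1}^kE[p(X_0,X_j)\mid X_0]\le O\Big(\frac{k+h^{-d}}T\Big)e^{\|U_0\|^2/2}=o(1)\,e^{\|U_0\|^2/2}.$$
Conditional Jensen's inequality and dominated convergence give (3). Now apply Theorem 1.

*(b)* Partition $\mathbb R^d$ into cubic cells of side $h$. Take also a second grid, so fine that with probability tending to one no two dates share one of its cells. To build a feature, attach an independent $\mathcal N(0,\frac12)$ variable to every cell of each grid, and add the two values at $U_t$. Use $P=2T$ independent features.

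Given $U$, and outside the negligible event above, each feature has time covariance
$$C_{st}=\tfrac12\mathbf 1\{s=t\}+\tfrac12\mathbf 1\{U_s\text{ and }U_t\text{ share a cell of side }h\}.$$
In particular, $C\succeq I/2$.

By (D.3), two dates $j$ apart share a cell with probability $O(j^{-d/2}+h^d)$. The expected number of such pairs is $O(T)$. The expected number joining a training date to a test date is $O(\sqrt T+T^2h^d)=o(T)$. So Lemma D.1 applies with $m=1$.

Minimizing over $a_1$ and using $\ell_T\le2$, we obtain
$$\underline R^2(\widehat{\mathcal L})=\frac{\langle\ell_T\cos\omega\rangle^2}{\langle1+\ell_T\rangle^2}+o_p(1)\ \ge\ \frac{\langle\ell_T\cos\omega\rangle^2}9+o_p(1).$$

Let $n_t$ be the number of training dates in the cell of $U_t$, and let $\chi_t$ indicate that $U_{t+1}$ lies in the same cell. The corresponding block of $C_{II}^{-1}$ is $2\big(I-\mathbf 1\mathbf 1'/(1+n_t)\big)$. By the Cauchy–Schwarz inequality,
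$$|\langle\ell_T\cos\omega\rangle|=\frac2T\sum_{t=0}^{T-2}\frac{\chi_t}{1+n_t}\ \ge\ \frac{2\big(T^{-1}\sum_t\chi_t\big)^2}{T^{-1}\sum_t(1+n_t)}.$$
The denominator is $O_p(1)$ by the pair count above.

For the numerator, note that $1/h\ge T^{1/d}$ eventually. So $\max_t\|U_t\|_\infty\le1/h$ with probability tending to one. When $\|U_t\|_\infty\le1/h$, the inequality $1-\phi\le h^2$ shows that the cell of $U_t$ lies within $2h$ of $\phi U_t$ in every coordinate. Then
$$E[\chi_t\mid U_0,\dots,U_t]\ge p_0:=(e^{-2}/\sqrt{2\pi})^d.$$
The law of large numbers for bounded martingale differences gives $T^{-1}\sum_t\chi_t\ge p_0-o_p(1)$. This proves (b). $\square$
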